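\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,bm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ppn}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\hT}{\widehat{\bm{T}}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bV}{\bm{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\def\<{\langle}
\def\>{\rangle}

\title{The sharp rank condition for tensor completion by unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}

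\begin{document}

\begin{abstract}
We study the number of random entries needed to estimate a tensor of order $k$ and side $d$ whose $d^a\times d^{k-a}$ unfoldings have rank $R$. For symmetric tensors and $a=\lfloor k/2\rfloor$, Montanari and Sun proved that $Rd^{k/2}$ entries suffice, up to logarithmic, spikiness and conditioning factors. In odd order their theorem requires $R\le d^{3/4}$ for $k=3$ and $R\le d^{k/2-1}$ for $k\ge5$. They suggested that the right condition is $R\le d^{\lfloor k/2\rfloor}$.

We show that, for every odd $k$, the right condition is $R\le d^{k/2-1+1/(k+1)}$. For all $a<k/2$ and all $R$, we give a polynomial-time estimator of a bounded tensor with mean squared error $O((Rd^{k/2}+R^{k/a})/n)$ from $n$ entries. The bound has no logarithmic factor, tolerates bounded noise, and needs neither symmetry nor any condition on singular values or singular vectors. Its second term is unavoidable for every estimator. With noise, its first term is unavoidable in polynomial time, up to $d^{o(1)}$, under a noisy \textsc{xor} hypothesis. The main tool is a linear filter which realizes a robust, noncommutative Loomis--Whitney inequality with dimension-free constants.
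\end{abstract}

\maketitle

\section{Introduction}

Data with more than two indices are stored as tensors, and in applications such as recommendation or imaging most entries are never measured. Tensor completion asks for an estimate of $\bT\in(\R^d)^{\otimes k}$ from $n$ entries at random positions.

Some structure must be assumed, and one of the weakest useful assumptions concerns the \emph{unfoldings} of $\bT$. Grouping $a$ of the indices into a row index, and the others into a column index, turns $\bT$ into a $d^a\times d^{k-a}$ matrix. We suppose that these matrices have rank at most $R$. This holds for every sum of $R$ pure tensors, however correlated its terms are. This paper studies how $n$ must grow with $R$ and $d$, for fixed $k$, over the whole range $1\le R\le d^a$.

\subsection{Related work}

\subsubsection*{Balanced unfoldings}
Let $\bT$ be symmetric and let $X$ be its unfolding with $a=\lfloor k/2\rfloor$. Suppose that
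\begin{equation}\label{e:params}
\rank X\le R,\qquad d^k\|\bT\|_\infty^2\le\alpha\|\bT\|_\F^2,\qquad \mu=R\|X\|_\op^2/\|X\|_\F^2 .
\end{equation}
The main theorem of Montanari and Sun \cite[Theorem~1]{MS} provides a spectral estimator with
\begin{equation}\label{e:MS}
\|\hT-\bT\|_\F\le20(k\log d)^3\Big(\frac{\alpha R\mu^2d^{k/2}}{n}\Big)^{1/3}\|\bT\|_\F ,
\end{equation}
in a window of sample sizes that begins at order $\alpha R\mu^{1/2}d^{k/2}(\log d)^{12}$. The parameter $\mu$ can be as large as $R$. For even $k$ the matrix $X$ is square, and \cite[Theorem~1.1]{KMO} already gives relative error $O((\alpha Rd^{k/2}/n)^{1/2})$ at every rank. The case of interest is therefore odd $k$. There \eqref{e:MS} requires $R\le d^{3/4}$ if $k=3$ and $R\le d^{k/2-1}$ if $k\ge5$. In the discussion following that theorem, both the rate and the rank condition are described as probably suboptimal, and $R\le d^{\lfloor k/2\rfloor}$ is proposed as the likely limit.

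\subsubsection*{Stronger structural assumptions}
Most later work assumes a small multilinear rank $r$, or a decomposition into well-behaved pure tensors. Xia, Yuan and Zhang \cite{XYZ} prove an error bound of order $n^{-1/2}$ which involves powers of $\log d$ and of a condition number. For well-conditioned tensors they reach the minimax rate, up to a logarithm, once $n$ exceeds $r^{(k-1)/2}d^{k/2}+r^{k-1}d$ by logarithmic factors. Exact recovery is known under incoherence and conditioning assumptions \cite{XY,LM}, and for incoherent orthogonal components \cite{PS}. The sum-of-squares bound of Barak and Moitra \cite{BM} depends on the total weight of a decomposition into incoherent pure tensors. Such results can give stronger conclusions than ours on their own classes. To our knowledge none of them extends the rank range under \eqref{e:params}.

\subsubsection*{Wide matrices and logarithmic factors}
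The column space estimates of \cite{MS} were refined in \cite{CLCPC}. Stephan and Zhu \cite{SZ} removed the logarithms by a non-backtracking method, for rank $d^{o(1)}$ and delocalized singular vectors. They deduce consistency from $\omega(d^{k/2})$ entries for orthogonally decomposable tensors with separated weights. Far fewer entries suffice if the positions can be chosen in correlated pairs \cite{LMSZ}; here the positions are uniform.

\subsection{Main contributions}

\subsubsection*{An estimator for every rank}
For $a<k/2$ we give a polynomial-time estimator with
\begin{equation}\label{e:intro}
\|\hT-\bT\|_\F\le C\Big(\frac{\alpha\,(Rd^{k/2}+R^{k/a})}{n}\Big)^{1/2}\|\bT\|_\F ,
\end{equation}
where $C$ depends only on $k$. Compared with \eqref{e:MS}, the exponent rises from $1/3$ to $1/2$, the logarithms and $\mu$ disappear, and $R$ is unrestricted. The result extends to tensors that are asymmetric, noisy, or only approximately of low rank.

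\subsubsection*{The sharp rank condition}
For odd $k$ and $a=(k-1)/2$, the first term in \eqref{e:intro} is the larger one exactly when
\begin{equation}\label{e:rstar}
R\le r_\star\equiv d^{\,k/2-1+1/(k+1)} .
\end{equation}
For example, the admissible rank grows from $d^{3/2}$ to $d^{5/3}$ when $k=5$, and from $d^{5/2}$ to $d^{21/8}$ when $k=7$. We prove that every estimator needs order $R^{k/a}$ entries, even when $\alpha$ and $\mu$ are bounded. Hence the exponent in \eqref{e:rstar} is optimal, and the proposed condition $R\le d^{\lfloor k/2\rfloor}$ is insufficient in every odd order. In particular, the exponent $3/4$ for $k=3$ cannot be raised.

\subsubsection*{Filtering with overlapping projections}
As in \cite{MS}, we estimate column spaces from a Gram matrix and use them to denoise a fresh sample. For odd $k\ge5$, the denoising in \cite{MS} applies projections on two disjoint groups of indices, which leaves $R^2d$ dimensions of noise. We use overlapping groups, which leaves $R^{k/a}$.

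For exact constraints the exponent $k/a$ is familiar from the Loomis--Whitney and Shearer inequalities, their quantum forms \cite{CL,BSW}, and Macaulay's bound on Hilbert functions \cite{Mac}. Our projections do not commute and preserve $\bT$ only approximately, so the intersection of their ranges may be zero. Proposition~\ref{p:filter} overcomes this at the cost of constant factors. It is an operator version of the heavy/light splitting used in join algorithms \cite{NPRR}.

\subsection{Organization of the paper}
Section~\ref{s:prelim} fixes the notation and the model. Section~\ref{s:main} contains the algorithm and the main theorem, and Section~\ref{s:lower} the lower bounds. Section~\ref{s:general} treats unfoldings of unequal ranks. Section~\ref{s:matrix} states the matrix result on which both algorithms rest. The proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

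\subsection{Notation and terminology}
Throughout, $k\ge3$ and $d\ge3$. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. We write $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_\infty$ for the Frobenius norm, the operator norm and the largest absolute entry. For a symmetric matrix $G$, the projection onto its eigenvectors with eigenvalue above $t$ is $\mathbf 1\{G>t\}$, and similarly for other inequalities.

The $k$ tensor factors are called \emph{modes}. An operator on a set of modes $J\subseteq[k]$ acts on any larger set by tensoring with the identity. Its rank, trace and Frobenius norm are computed before this extension. The partial trace over mode $s$ is written $\tr_s$. It preserves the trace and the semidefinite order $\preceq$, and $\tr_s(AGB)=A\tr_s(G)B$ if $A$ and $B$ do not act on mode $s$.

\subsection{Unfolding rank and observation model}
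For $S\subseteq[k]$, let $X_S$ be the $d^{|S|}\times d^{k-|S|}$ unfolding of $\bT$ with rows indexed by the modes in $S$. For symmetric $\bT$ it depends only on $|S|$. Let $\tail_R(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $R$.

\begin{ass}\label{a:model}
We observe i.i.d.\ pairs $(u_t,y_t)$, $t\le n$, where $u_t$ is uniform on $[d]^k$, $\E[y_t\,|\,u_t]=\bT_{u_t}$, and $|y_t|\le L$.
\end{ass}

This covers the model of \cite{MS}, in which $n$ distinct entries are seen exactly, with $L=\|\bT\|_\infty$. To simulate independent draws, list those entries in random order. When $j$ of them have been used, repeat a uniformly chosen used entry with probability $j/d^k$, and otherwise take the next one.

\section{Tensor completion via overlapping unfoldings}\label{s:main}

\subsection{Completion algorithm}
The algorithm takes integers $1\le a<k/2$ and $1\le R\le d^a$. It does not need to know $L$.

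\begin{framed}
\begin{alg}\label{alg:main}
\textbf{Completion via overlapping unfoldings.} Input: the observations, $a$, $R$.
\begin{enumerate}
\item \emph{Sample splitting.} Draw independent Poisson variables $n_1,n_2,n_3$ of mean $n/6$. If their sum exceeds $n$, return $0$. Otherwise take consecutive batches of these sizes. Let $\bY_j$ hold, at each position, the first value seen there in batch $j$, or zero if there is none. Put $\delta=1-\exp(-n/(6d^k))$.

\item \emph{Column spaces.} For each $S\subseteq[k]$ of size $a$, let $Z_1,Z_2\in\R^{d_1\times d_2}$ be the $S$-unfoldings of $\bY_1,\bY_2$. Let $\widehat M$ maximize $\<Z_1Z_2^\top,M\>$ over
\begin{equation}\label{e:cap}
\cM=\{M:\ 0\preceq M\preceq I,\ \ \tr M\le R,\ \ \max_iM_{ii}\le\tau\},\qquad\tau=\delta\sqrt{d_2/d_1}.
\end{equation}
Put $Q_S=\mathbf 1\{\widehat M\ge1/2\}$.

\item \emph{Splitting the projections.} Let $m=(2R)^{1/a}$. For $S=\{s_1<\dots<s_a\}$, define projections $P_j$ on the modes $s_1,\dots,s_j$ by
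\[
P_a=Q_S,\qquad P_{j-1}=\mathbf 1\{\tr_{s_j}P_j>m\}\quad(j=a,\dots,1).
\]
Put $E_{S,s_j}=P_aP_{a-1}\cdots P_j\,(I-P_{j-1})$.

\item \emph{Denoising.} For $|J|=a$ let $\cF_J=Q_J$. For $|J|>a$, let $S$ consist of the $a$ smallest elements of $J$, and let
\[
\cF_J=\sum_{s\in S}E_{S,s}\,\cF_{J\setminus\{s\}}.
\]
With $\cF=\cF_{[k]}$, return $\hT=\cF\bY_3/\delta$.
\end{enumerate}
\end{alg}
\end{framed}

Step~2 solves a bounded number of semidefinite programs in $d^a\times d^a$ matrices; an additive error $L^2$ in the objective is harmless. Step~3 uses a bounded number of eigendecompositions, and Step~4 can be applied to $\bY_3$ in $O(d^{k+a})$ operations.

To see what the filter does, let $k=5$ and $a=2$, and imagine that each $Q_S$ is the diagonal projection onto the edges of one directed graph with $m^2$ edges. Then $P_1$ marks the vertices of out-degree above $m$, and there are at most $m$ of them. Consider an index $(u_1,\dots,u_5)$ all of whose pairs are edges. Either $u_1$ is marked, or $u_2$ is one of at most $m$ neighbors of $u_1$. So one coordinate has at most $m$ choices given the other four, and those four have at most $m^4$ choices. Steps~3 and~4 carry out this count with partial traces in place of degrees.

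\subsection{Performance guarantee}

\begin{thm}\label{t:main}
Let $1\le a<k/2$, $1\le R\le d^a$ and $d^{k/2}\le n\le d^k$. Let $\bT\in(\R^d)^{\otimes k}$ be any tensor, observed as in Assumption~\ref{a:model}. With probability at least $1-Ce^{-\sqrt d}$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{e:main}
\frac{\|\hT-\bT\|_\F^2}{d^k}\le CL^2\,\frac{Rd^{k/2}+R^{k/a}}{n}+C\max_{|S|=a}\frac{\tail_R(X_S)^2}{d^k}.
\end{equation}
\end{thm}

Taking $L=\|\bT\|_\infty$ gives the comparison with \eqref{e:MS}.

\begin{cor}\label{c:main}
Let $k$ be odd, $a=(k-1)/2$ and $R\le d^a$. Let $\bT$ be symmetric and satisfy the first two conditions in \eqref{e:params}. Given $n\ge d^{k/2}$ distinct entries chosen uniformly at random, \eqref{e:intro} holds with probability at least $1-Ce^{-\sqrt d}$. In particular, if $R\le r_\star$, then with this probability
\[
\|\hT-\bT\|_\F\le C\Big(\frac{\alpha Rd^{k/2}}n\Big)^{1/2}\|\bT\|_\F .
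\]
\end{cor}

\section{Lower bounds}\label{s:lower}

\subsection{Arbitrary estimators}
The term $R^{k/a}/n$ in \eqref{e:main} is needed even without noise and with unlimited computation.

\begin{thm}\label{t:lower}
Let $1\le a<k/2$, $1\le R\le d^a$ and $1\le n\le cd^k$. Consider any estimator based on $n$ exact entries, sampled uniformly with or without replacement. There is a symmetric $\bT$ with entries in $\{0,\pm1\}$, whose $d^a\times d^{k-a}$ unfolding $X$ satisfies
\[
\rank X\le R,\qquad R\|X\|_\op^2\le C\|\bT\|_\F^2,\qquad\|\bT\|_\F^2\ge cd^k\min\{1,R^{k/a}/n\},
\]
such that $\|\hT-\bT\|_\F\ge\frac12\|\bT\|_\F$ with probability at least $1/4$.
\end{thm}

Let $k$ be odd, $a=(k-1)/2$, and $r_\star d^\varepsilon\le R\le d^a$ for a fixed $\varepsilon>0$. If $n$ is $Rd^{k/2}$ times any fixed power of $\log d$, then $n=o(R^{k/a})$. The tensor in Theorem~\ref{t:lower} then has $\alpha,\mu\le C$, so no estimator satisfies \eqref{e:MS} at such ranks. With Corollary~\ref{c:main}, this proves that the exponent in \eqref{e:rstar} is sharp.

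The sharpness refers to the unfolding rank, which is the parameter in \cite[Theorem~1]{MS}. For sums of $R$ pure tensors Theorem~\ref{t:main} applies, but a wider range is not excluded.

\subsection{Polynomial-time estimators}
In \emph{noisy $k$-\textsc{xor}} with bias $\beta$, one sees i.i.d.\ pairs $(u,y)$ with $u$ uniform on $[d]^k$ and $y\in\{\pm1\}$. Under the null, $y$ is an independent fair sign. Under the alternative, $\E[y\,|\,u]=\beta(v^{\otimes k})_u$ for a hidden uniform $v\in\{\pm1\}^d$. The hardness hypothesis is that no polynomial-time test has vanishing error when $\beta^2$ times the sample size is $O(d^{k/2-\varepsilon})$. It is unproved. See \cite{FPV,BM} for evidence at constant bias, and \cite{RM} for the Gaussian counterpart of small bias.

\begin{thm}\label{t:xor}
Fix $0<\varepsilon<1/2$ and $1\le a<k/2$. Let $d\to\infty$ with $1\le R\le d^a$ and $Rd^{k/2}\le n\le d^k$. Suppose that a polynomial-time estimator, given $n$ observations as in Assumption~\ref{a:model} with $y_t\in\{\pm1\}$, achieves
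\[
d^{-k}\|\hT-\bT\|_\F^2\le Rd^{k/2-2\varepsilon}/n
\]
with probability $1-o(1)$, uniformly over symmetric sums of $R$ pure tensors with $\|\bT\|_\infty\le1$. Then noisy $k$-\textsc{xor} with $2n$ samples and $n\beta^2=d^{k/2-\varepsilon}$ has a polynomial-time test with error $o(1)$.
\end{thm}

Under the hypothesis, the rate in Theorem~\ref{t:main} is therefore optimal in polynomial time, up to $d^{o(1)}$, at every rank. For noiseless data we do not claim that the term $Rd^{k/2}/n$ is optimal.

\section{Unfoldings of unequal ranks}\label{s:general}

Let $\cS$ be a nonempty family of sets $S\subseteq[k]$ with $1\le|S|<k/2$, and let $1\le R_S\le d^{|S|}$ be integers. The role of $R^{k/a}$ is now played by the size of the largest core compatible with these ranks,
\[
N=\max\Big\{m_1\cdots m_k:\ m_i\in[1,d],\ \ \prod_{i\in S}m_i\le R_S\text{ for all }S\in\cS\Big\}.
\]
This is the fractional cover bound of \cite{AGM} in its dual form.

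\begin{framed}
\begin{alg}\label{alg:general}
\textbf{Completion with unequal ranks.} Input: the observations, $(R_S)_{S\in\cS}$.
\begin{enumerate}
\item \emph{Column spaces.} Run Steps 1 and 2 of Algorithm~\ref{alg:main} for the sets $S\in\cS$, with $R_S$ in place of $R$.
\item \emph{Denoising.} Let $H=\sum_{S\in\cS}(I-Q_S)$ and $\Pi=\mathbf 1\{H\le1/\log d\}$, as operators on all $k$ modes. Fix any $S_0\in\cS$ and return $\hT=\Pi Q_{S_0}\bY_3/\delta$.
\end{enumerate}
\end{alg}
\end{framed}

\begin{thm}\label{t:general}
Suppose that $\rank X_S\le R_S$ for all $S\in\cS$, and that Assumption~\ref{a:model} holds with $d^{k/2}\le n\le d^k$. With probability at least $1-Ce^{-\sqrt d}$, the output of Algorithm~\ref{alg:general} satisfies
\[
\frac{\|\hT-\bT\|_\F^2}{d^k}\le CL^2\,\frac{(\max_SR_S)\,d^{k/2}\log d+N}{n}.
\]
Conversely, let $1\le n\le cd^k$. For every estimator there is such a tensor, with entries in $\{0,\pm1\}$ observed exactly, for which the left side is at least $c\min\{1,N/n\}$ with probability at least $1/4$.
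\end{thm}

\section{Column spaces of wide matrices without logarithmic loss}\label{s:matrix}

A \emph{$\delta$-sample} of $X\in\R^{d_1\times d_2}$ is a random matrix with independent entries of the following form. With probability $1-\delta$ the $(i,\ell)$ entry is zero. Otherwise it is drawn from a law on $[-L,L]$ with mean $X_{i\ell}$.

\begin{thm}\label{t:matrix}
Suppose that $d_1\ge2$, $d_2/d_1\ge d_2^{1/k}$, $1\le R\le d_1$ and $0<\delta\le1$. Let $Z_1,Z_2$ be independent $\delta$-samples of $X$. Let $\widehat M$ maximize $\<Z_1Z_2^\top,M\>$ over the set \eqref{e:cap}, and put $Q=\mathbf 1\{\widehat M\ge1/2\}$. Then $\rank Q\le2R$ and $\max_iQ_{ii}\le2\tau$. With probability at least $1-Ce^{-\sqrt{d_1}}$,
\[
\|(I-Q)X\|_\F^2\le C\Big(\tail_R(X)^2+\frac{L^2R\sqrt{d_1d_2}}{\delta}\Big).
\]
\end{thm}

Without the constraint on $M_{ii}$, the program is the Fantope form of principal component analysis \cite{VCLR}. That constraint excludes the localized eigenvectors created by sparse sampling. The true column space need not satisfy it, because discarding the offending rows costs no more than the stated error. The use of Grothendieck's inequality on sparse random matrices follows Gu\'edon and Vershynin \cite{GV}. The separation of a few large coordinates from a bounded remainder is in the spirit of \cite{ALPT}.

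\appendix

\section{Standard inequalities}

\begin{ppn}[Talagrand \cite{Tal}; see {\cite[Corollary~7.8]{Led}}]\label{p:tal}
Let $w$ be a random vector with independent centered coordinates, $|w_j|\le1$ and $\E w_j^2\le\delta$. Let $\mathcal A$ be a set of vectors $\zeta$ with $\|\zeta\|_2\le\sigma$ and $\|\zeta\|_\infty\le U$, and let $\Phi=\sup_{\zeta\in\mathcal A}|\<\zeta,w\>|$. There is an absolute constant $K\ge1$ such that, for all $t>0$,
\begin{equation}\label{e:bennett}
\P(\Phi\ge\E\Phi+t)\le K\exp\Big\{-\frac t{KU}\log\Big(1+\frac{tU}{\delta\sigma^2+U\E\Phi}\Big)\Big\}.
\end{equation}
\end{ppn}

Since $\log(1+x)\ge\frac12\min\{x,1\}$, it follows that with probability at least $1-Ke^{-q}$,
\begin{equation}\label{e:bernstein}
\Phi\le C\big(\E\Phi+\sigma\sqrt{\delta q}+Uq\big).
\end{equation}

\begin{ppn}[Grothendieck; see \cite{GV}]\label{p:groth}
For every real square matrix $G$ and every $M\succeq0$,
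\[
|\<G,M\>|\le2\max\{|x^\top Gy|:\ x_i^2\le M_{ii},\ y_i^2\le M_{ii}\text{ for all }i\}.
\]
\end{ppn}

\begin{ppn}[strong subadditivity \cite{LR}]\label{p:ssa}
Let $\omega\succeq0$ be an operator of trace one on $(\R^d)^{\otimes k}$, and let $\omega_J$ be its partial trace over the modes outside $J$. The entropy $f(J)=-\tr(\omega_J\log\omega_J)$ is nonnegative, vanishes at $J=\emptyset$, and is submodular: $f(J)+f(J')\ge f(J\cup J')+f(J\cap J')$.
\end{ppn}

We also use the volumetric net bound. A symmetric convex body $\cK\subset\R^p$ has a subset $\mathcal N$ with $|\mathcal N|\le9^p$ and $\cK\subseteq\mathcal N+\frac14\cK$. The supremum of $|x^\top Gy|$ over two such bodies is at most twice its maximum over their nets.

\section{Column space estimation}

In this appendix we prove Theorem~\ref{t:matrix}. By scaling, assume $L=1/2$. The matrices $W=Z_1-\delta X$ and $W'=Z_2-\delta X$ are independent. Their entries are independent and centered, bounded by $1$, with variance at most $\delta$. Set
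\[
\rho=\sqrt{d_2/d_1},\qquad h=\delta\sqrt{d_1d_2},\qquad\kappa=\sqrt{Rh}/\delta,\qquad\nu=\kappa+\tail_R(X).
\]
Then
\begin{equation}\label{e:relations}
\tau=\delta\rho,\qquad h=\tau d_1,\qquad\delta d_1=h/\rho,\qquad\delta d_2=h\rho,\qquad\log(2d_2)\le4k\log\rho ,
\end{equation}
where the last inequality follows from $2\le d_2\le\rho^{2k}$. Our goal is $\|(I-Q)X\|_\F\le C\nu$.

\subsection{The quadratic noise term}
Let $\cK=\{x\in\R^{d_1}:\|x\|_2\le1,\ \|x\|_\infty\le\sqrt\tau\}$. Put $A=32kK$ and $\theta=(2A+2)\sqrt\tau$. For a vector $z$, let $z^\flat$ be obtained by clipping each coordinate to $[-\theta,\theta]$, and let $z^\sharp=z-z^\flat$.

\begin{lem}\label{l:spikes}
With probability at least $1-Ce^{-\sqrt{d_1}}$, for every $x\in\cK$ the vector $z=W^\top x$ satisfies $\|z^\sharp\|_2^2\le Ch$ and $\|z^\sharp\|_1\le C\sqrt\tau\,d_1$.
\end{lem}

\begin{proof}
Fix $g\in\{0,\pm1\}^{d_2}$ with $s\ge1$ nonzero coordinates, and let $\Phi_g=\sup_{x\in\cK}|x^\top Wg|$. Proposition~\ref{p:tal} applies with $\sigma^2=s$ and $U=\sqrt\tau$, and $\E\Phi_g\le\E\|Wg\|_2\le\sqrt{\delta d_1s}$. Take
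\[
t=\rho^{1/4}\sqrt{\delta d_1s}+A\sqrt\tau\,(s+\sqrt{d_1}).
\]
Since $\tau=\delta\rho$, we have $tU\ge\rho^{1/4}(U\E\Phi_g+\delta s)$. By \eqref{e:relations}, the logarithm in \eqref{e:bennett} is therefore at least $\log(2d_2)/(16k)$. Hence
\[
\P(\Phi_g\ge\E\Phi_g+t)\le K(2d_2)^{-2(s+\sqrt{d_1})}.
\]
For each $s$ there are at most $(2d_2)^s$ choices of $g$. So with probability at least $1-Ke^{-\sqrt{d_1}}$, none of these events occurs.

Assume this, and let $z_s^*$ be the $s$-th largest absolute coordinate of $z=W^\top x$. Choosing $g$ to be the sign pattern of the $s$ largest coordinates gives $sz_s^*\le\Phi_g$. Thus
\[
z_s^*\le A\sqrt\tau+2\rho^{1/4}\sqrt{\delta d_1/s}+A\sqrt h/s .
\]
At $s=d_1$ the right side is at most $\theta$, so $z^\sharp$ has at most $d_1$ nonzero coordinates. Moreover, by \eqref{e:relations},
\[
\|z^\sharp\|_2^2\le\sum_{s\le d_1}\Big(\frac{8\rho^{1/2}\delta d_1}s+\frac{2A^2h}{s^2}\Big)\le8h\,\frac{1+4k\log\rho}{\rho^{1/2}}+4A^2h\le Ch .
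\]
Finally, $\|z^\sharp\|_1\le\sqrt{d_1}\,\|z^\sharp\|_2\le C\sqrt\tau\,d_1$.
\end{proof}

\begin{lem}\label{l:quad}
With probability at least $1-Ce^{-\sqrt{d_1}}$, we have $|\<WW'^\top,M\>|\le CRh$ for all $M\in\cM$.
\end{lem}

\begin{proof}
If $M\in\cM$ and $x_i^2\le M_{ii}$ for all $i$, then $x/\sqrt R\in\cK$. By Proposition~\ref{p:groth} and the net bound, it suffices to prove $|x^\top WW'^\top y|\le Ch$ for all $x,y$ in a fixed subset of $\cK$ of size at most $9^{d_1}$. Write $z=W^\top x$ and $v=W'^\top y$, so that
\[
x^\top WW'^\top y=\<z,v^\flat\>+\<z^\flat,v^\sharp\>+\<z^\sharp,v^\sharp\>.
\]
Apply Lemma~\ref{l:spikes} to $W$ and to $W'$. Simultaneously for all $x,y$, the second term has magnitude at most $\theta\|v^\sharp\|_1\le C\tau d_1=Ch$, and the third at most $Ch$.

For the first term, fix $x$ and $y$. The variables $(v^\flat_\ell/\theta)^2$ are independent, lie in $[0,1]$, and have mean at most $\delta/\theta^2$. Using $e^b\le1+2b$ on $[0,1]$, we get $\E\exp(\|v^\flat\|_2^2/\theta^2)\le\exp(2\delta d_2/\theta^2)$. So with probability at least $1-e^{-6d_1}$,
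\[
\|v^\flat\|_2^2\le2\delta d_2+6\theta^2d_1\le C\delta d_2 .
\]
Condition on such a $W'$. Apply \eqref{e:bernstein} to the single coefficient array $x(v^\flat)^\top$, with $\sigma^2=C\delta d_2$, $U=C\tau$, $q=6d_1$ and $\E\Phi\le\sigma\sqrt\delta$. With probability at least $1-Ke^{-6d_1}$,
\[
|\<z,v^\flat\>|\le C\big(\delta\sqrt{d_1d_2}+\tau d_1\big)\le Ch .
\]
A union bound over at most $81^{d_1}\le e^{5d_1}$ pairs finishes the proof.
\end{proof}

\subsection{The linear noise term}

\begin{lem}\label{l:linear}
With probability at least $1-Ce^{-\sqrt{d_1}}$, every difference $\Delta$ of two elements of $\cM$ satisfies $|\<W,\Delta X\>|\le C\delta\kappa\,(\|\Delta X\|_\F+\nu)$.
\end{lem}

\begin{proof}
Apply Proposition~\ref{p:tal} to the arrays $\Delta X/(\|\Delta X\|_\F+\nu)$, for which $\sigma=1$. Each $M\in\cM$ has $M^2\preceq M$, so $\|Me_i\|_2\le\sqrt\tau$ and $\|M\|_\F\le\sqrt R$. The columns of $X$ have norm at most $\sqrt{d_1}/2$. Hence $\|\Delta X\|_\infty\le\sqrt h\le\delta\nu$, and we may take $U=\delta$.

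Let $B$ be the projection onto the top $R$ right singular vectors of $X$. Then
\[
|\<W,\Delta X\>|\le\|WB\|_\F\,\|\Delta X\|_\F+2\sqrt R\,\|W(I-B)X^\top\|_\F .
\]
Every fixed matrix $G$ has $\E\|WG\|_\F^2\le\delta d_1\|G\|_\F^2$. Since $\|B\|_\F^2=R$ and $\|(I-B)X^\top\|_\F\le\nu$, we obtain $\E\Phi\le3\sqrt{\delta d_1R}$. Now \eqref{e:bernstein} with $q=\sqrt{d_1}$ gives $\Phi\le C\sqrt{\delta d_1R}\le C\sqrt{Rh}=C\delta\kappa$.
\end{proof}

\subsection{Proof of the matrix estimate}

\begin{proof}[Proof of Theorem~\ref{t:matrix}]
We have $Q\preceq2\widehat M$ and $I-Q\preceq2(I-\widehat M)$. The first relation gives the bounds on $\rank Q$ and $Q_{ii}$. Put $\psi(M)=\tr(X^\top(I-M)X)$. By the second relation, it suffices to show that $\psi(\widehat M)\le C\nu^2$.

We first find a good feasible point. Let $P$ be the projection onto the top $R$ left singular vectors of $X$. Let $D$ be diagonal, with $D_{ii}=1$ if $P_{ii}\le\tau$ and $D_{ii}=0$ otherwise. Then $M_0=DPD$ belongs to $\cM$. At most $R/\tau$ diagonal entries of $D$ vanish, so $\|(I-D)X\|_\F^2\le Rd_2/(4\tau)=\kappa^2/4$. Therefore
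\[
\psi(M_0)=\|(I-D)X\|_\F^2+\|(I-P)DX\|_\F^2\le\kappa^2/4+(\tail_R(X)+\kappa/2)^2\le\nu^2 .
\]

Let $\Delta=\widehat M-M_0$. Optimality gives $\<Z_1Z_2^\top,\Delta\>\ge0$. Expanding $Z_1Z_2^\top$, and using Lemma~\ref{l:quad} and Lemma~\ref{l:linear} (for both $W$ and $W'$), we find
\[
\psi(\widehat M)-\psi(M_0)\le\frac{\<W+W',\Delta X\>}\delta+\frac{\<WW'^\top,\Delta\>}{\delta^2}\le C\kappa(\|\Delta X\|_\F+\nu)+C\kappa^2 .
\]
Every $M\in\cM$ has $\|(I-M)X\|_\F^2\le\psi(M)$, so $\|\Delta X\|_\F\le\psi(\widehat M)^{1/2}+\nu$. Thus $\psi(\widehat M)\le C\nu\,\psi(\widehat M)^{1/2}+C\nu^2$, which implies $\psi(\widehat M)\le C\nu^2$.
\end{proof}

The same proof applies to any feasible $\widehat M$ whose objective is within $O(Rh)$ of the maximum. In Algorithm~\ref{alg:main} we have $h\ge1/12$ when $d^{k/2}\le n\le d^k$, which justifies the tolerance stated there.

\section{Analysis of the completion algorithms}

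\subsection{The filter}
The following statement is deterministic. It assumes no relation between the projections.

\begin{ppn}\label{p:filter}
For each $S\subseteq[k]$ of size $a$, let $Q_S$ be an orthogonal projection on the modes $S$, of rank at most $m^a$. Define $\cF$ by Steps 3 and 4 of Algorithm~\ref{alg:main}. Then, for every tensor $\bV$,
\begin{align}
\|\cF\|_\F&\le a^{k-a}\,m^{k/2},\label{e:F1}\\
\|\bV-\cF\bV\|_\F&\le(a+1)^{k-a}\max_S\|\bV-Q_S\bV\|_\F,\label{e:F2}\\
\|\cF\bV\|_\F&\le a^{k-a}\max_S\|Q_S\bV\|_\F.\label{e:F3}
\end{align}
\end{ppn}

\begin{proof}
Fix $S=\{s_1<\dots<s_a\}$. We claim that
\begin{equation}\label{e:split}
\sum_{s\in S}E_{S,s}=Q_S,\qquad\|E_{S,s}\|_\op\le1,\qquad\tr_s(E_{S,s}^\top E_{S,s})\preceq mI .
\end{equation}
The operator $\tr_{s_j}P_j$ is positive semidefinite with trace $\rank P_j$, so $\rank P_{j-1}\le(\rank P_j)/m$. Hence $\rank P_j\le m^j$ for $j=a,\dots,1$. In particular $\tr P_1\le m$, and the scalar $P_0$ is zero. Since
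\[
E_{S,s_j}=P_a\cdots P_j-P_a\cdots P_jP_{j-1},
\]
the sum over $j$ telescopes to $P_a=Q_S$. Each $E_{S,s_j}$ is a product of orthogonal projections, so it is a contraction. Dropping the contraction $P_a\cdots P_{j+1}$ gives
\[
E_{S,s_j}^\top E_{S,s_j}\preceq(I-P_{j-1})P_j(I-P_{j-1}).
\]
The projection $P_{j-1}$ does not act on mode $s_j$. The partial trace of the right side over that mode is therefore $(I-P_{j-1})(\tr_{s_j}P_j)(I-P_{j-1})$. This is at most $mI$ by the definition of $P_{j-1}$, which proves \eqref{e:split}.

We now induct on $|J|$, starting from $\cF_J=Q_J$ at $|J|=a$. Let $S\subset J$ be the set used in Step~4. For $s\in S$ write $G=\cF_{J\setminus\{s\}}$, an operator on the modes $J\setminus\{s\}$. The Frobenius norm of $E_{S,s}G$ on the modes $J$ satisfies
\[
\|E_{S,s}G\|_\F^2=\tr\big(G^\top\tr_s(E_{S,s}^\top E_{S,s})\,G\big)\le m\|G\|_\F^2 .
\]
Thus $\|\cF_J\|_\F\le a\sqrt m\,\max_s\|\cF_{J\setminus\{s\}}\|_\F$. The initial value is at most $m^{a/2}$, and \eqref{e:F1} follows. Next, the first identity in \eqref{e:split} gives
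\[
\bV-\cF_J\bV=(\bV-Q_S\bV)+\sum_{s\in S}E_{S,s}\big(\bV-\cF_{J\setminus\{s\}}\bV\big).
\]
Since the $E_{S,s}$ are contractions, each step multiplies the bound on this error by at most $a+1$, which yields \eqref{e:F2}. Likewise $\|\cF_J\bV\|_\F\le a\max_s\|\cF_{J\setminus\{s\}}\bV\|_\F$, which yields \eqref{e:F3}.
\end{proof}

\subsection{Filtering the observed tensor}
Again let $L=1/2$. Extend the observations to an infinite i.i.d.\ sequence, so that the three batches are always defined. This changes the output only when $n_1+n_2+n_3>n$, which has probability at most $e^{-n/6}\le Ce^{-\sqrt d}$. By Poisson splitting, $\bY_1,\bY_2,\bY_3$ are then independent $\delta$-samples of $\bT$. Also $\delta\ge n/(12d^k)$, because $n\le d^k$.

If $1\le|S|<k/2$, then $X_S$ has $d_1\ge d$, $d_2/d_1\ge d\ge d_2^{1/k}$ and $\tau\le\delta d^{k/2-1}$. Theorem~\ref{t:matrix} therefore applies to every set $S$ used by either algorithm. Write $R_S=R$ in the case of Algorithm~\ref{alg:main}. With probability at least $1-Ce^{-\sqrt d}$, all these sets satisfy
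\begin{equation}\label{e:bias}
\|\bT-Q_S\bT\|_\F^2\le C\big(\tail_{R_S}(X_S)^2+R_Sd^{k/2}/\delta\big).
\end{equation}

\begin{lem}\label{l:noise}
Let $\cF$ be an operator on $(\R^d)^{\otimes k}$, determined by $\bY_1$ and $\bY_2$, such that $\|\cF\bV\|_\F\le C\max_S\|Q_S\bV\|_\F$ for all $\bV$. With probability at least $1-Ce^{-\sqrt d}$,
\[
\|\cF(\bY_3/\delta-\bT)\|_\F^2\le C\big(\|\cF\|_\F^2+d^{k/2}\big)/\delta .
\]
\end{lem}

\begin{proof}
Condition on $\bY_1,\bY_2$ and put $w=\bY_3-\delta\bT$. Then $\Phi=\|\cF w\|_\F$ is the supremum of $|\<\cF^\top\bV,w\>|$ over $\|\bV\|_\F\le1$. We may take $\sigma=C$. For a standard basis tensor $e_u$, the number $\|Q_Se_u\|_\F^2$ is a diagonal entry of $Q_S$, so it is at most $2\delta d^{k/2-1}$. Since $|(\cF^\top\bV)_u|\le\|\cF e_u\|_\F$, we may take $U^2=C\delta d^{k/2-1}$. Finally $\E\Phi^2\le\delta\|\cF\|_\F^2$. Now \eqref{e:bernstein} with $q=\sqrt d$ gives $\Phi^2\le C\delta(\|\cF\|_\F^2+d^{k/2})$.
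\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\hT-\bT=(\cF\bT-\bT)+\cF(\bY_3/\delta-\bT)$. Proposition~\ref{p:filter} applies, because $\rank Q_S\le2R=m^a$. Bound the first term by \eqref{e:F2} and \eqref{e:bias}. Bound the second by Lemma~\ref{l:noise}, whose hypothesis is \eqref{e:F3}; here $\|\cF\|_\F^2\le CR^{k/a}$ by \eqref{e:F1}. Altogether
\[
\|\hT-\bT\|_\F^2\le C\max_S\tail_R(X_S)^2+C(Rd^{k/2}+R^{k/a})/\delta,
\]
and $1/\delta\le12d^k/n$ gives \eqref{e:main}.
\end{proof}

\subsection{Unequal ranks}
The next lemma adapts the entropy proof of the quantum Shearer inequality \cite{CL,BSW}.

\begin{lem}\label{l:entropy}
The projection $\Pi$ of Algorithm~\ref{alg:general} has rank at most $CN$.
\end{lem}

\begin{proof}
Assume $\Pi\ne0$. Let $\omega=\Pi/\rank\Pi$, and let $f$ be as in Proposition~\ref{p:ssa}, so that $f([k])=\log\rank\Pi$. For $S\in\cS$ we have $\tr(\omega_S(I-Q_S))\le\tr(\omega H)\le1/\log d$. The entropy of $\omega_S$ is at most the Shannon entropy of its diagonal in any orthonormal basis. Take an eigenbasis of $Q_S$, and condition on whether the basis vector lies in the range of $Q_S$. This gives
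\[
f(S)\le\log2+\log(2R_S)+\frac{\log(d^k)}{\log d}=\log(C_0R_S),\qquad C_0=4e^k .
\]
The function $g(J)=\min_{J'\supseteq J}f(J')$ is nondecreasing, with $g(\emptyset)=0$ and $g([k])=f([k])$. It is submodular, as one sees by applying the submodularity of $f$ to two minimizers. Put $x_i=g([i])-g([i-1])\ge0$. For $i\in J$, submodularity gives $x_i\le g(J\cap[i])-g(J\cap[i-1])$. Summing over $i\in J$,
\[
\sum_{i\in J}x_i\le g(J)\le f(J),\qquad\text{while}\qquad\sum_{i\le k}x_i=f([k]).
\]
In particular $x_i\le\log d$. The numbers $m_i=\max\{1,e^{x_i}/C_0\}$ are feasible in the definition of $N$: for $S\in\cS$, the product $\prod_{i\in S}m_i$ either equals $1$ or is at most $e^{f(S)}/C_0\le R_S$. Hence $\rank\Pi=\prod_ie^{x_i}\le C_0^kN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}, upper bound]
Let $\cF=\Pi Q_{S_0}$. Since $I-\Pi\preceq(\log d)H$,
\[
\|\bT-\cF\bT\|_\F^2\le2\|\bT-\Pi\bT\|_\F^2+2\|\bT-Q_{S_0}\bT\|_\F^2\le4\log d\sum_{S\in\cS}\|\bT-Q_S\bT\|_\F^2 .
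\]
By \eqref{e:bias} this is at most $C(\max_SR_S)d^{k/2}(\log d)/\delta$. Lemma~\ref{l:noise} bounds the remaining error, because $\|\cF\bV\|_\F\le\|Q_{S_0}\bV\|_\F$ and $\|\cF\|_\F^2\le\rank\Pi\le CN$.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Block tensors}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $c_0=1/(8k!)$ and assume $n\le c_0d^k$. Put
\[
m=\lfloor R^{1/a}\rfloor,\qquad w=\min\big\{\lfloor d/m\rfloor,\ \lfloor d(c_0/n)^{1/k}\rfloor\big\}\ge1 .
\]
Choose $m$ disjoint blocks of size $w$ in $[d]$. Let $\bm G\in\{\pm1\}^{[m]^k}$ be symmetric, with an independent fair sign for each multiset of indices. Set $\bT_u=\bm G_{j_1\dots j_k}$ if $u_i$ lies in block $j_i$ for every $i$, and $\bT_u=0$ otherwise. Then $\bT$ is symmetric, $\rank X\le m^a\le R$, and
\[
\|\bT\|_\F^2=(mw)^k\ge cd^k\min\{1,R^{k/a}/n\}.
\]

Let $X_0$ be the $m^a\times m^{k-a}$ unfolding of $\bm G$, so that $\|X\|_\op=w^{k/2}\|X_0\|_\op$. For unit vectors $x,y$, the number $x^\top X_0y$ is a linear combination of independent signs. By Cauchy--Schwarz its squared coefficients sum to at most $k!$. Hoeffding's inequality and the net bound give $\|X_0\|_\op^2\le Cm^{k-a}$ with probability at least $5/6$. On that event $R\|X\|_\op^2\le C(mw)^k$, because $R\le(2m)^a$.

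Each independent sign governs at most $k!\,w^k$ entries, so it is observed with probability at most $nk!\,w^k/d^k\le1/8$. By Markov's inequality, with probability at least $5/6$ the unobserved signs govern at least a quarter of the support of $\bT$. Fix such a set of sample positions. Reversing all unobserved signs preserves the law of $\bT$ and leaves the data unchanged, while it moves $\bT$ by at least $\|\bT\|_\F$. Any estimate is at distance at least $\frac12\|\bT\|_\F$ from one of the two tensors. So this error occurs with probability at least $5/12$. It occurs together with the operator norm bound with probability at least $5/12-1/6=1/4$. Averaging yields a fixed $\bT$ with all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}, lower bound]
Assume $n\le d^k/8$. Round a maximizer in the definition of $N$ down to integers $m_i$, so that $\prod_im_i\ge2^{-k}N$. Among integers $1\le w_i\le\lfloor d/m_i\rfloor$ with $\prod_iw_i\le d^k/(8n)$, choose those with the largest product. Either every $w_i$ equals $\lfloor d/m_i\rfloor$, or the product is at least $d^k/(16n)$. Take $m_i$ disjoint blocks of size $w_i$ in mode $i$, give each product of blocks an independent fair sign, and put zeros elsewhere. Then $\rank X_S\le\prod_{i\in S}m_i\le R_S$ and $\|\bT\|_\F^2\ge cd^k\min\{1,N/n\}$. Each sign is observed with probability at most $1/8$, and the sign reversal argument above applies unchanged.
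\end{proof}

\subsection{Reduction from noisy \textsc{xor}}

\begin{proof}[Proof of Theorem~\ref{t:xor}]
The test draws independent fair signs $g_1,\dots,g_R$ and uniform vectors $v_2,\dots,v_R\in\{\pm1\}^d$. It multiplies all $2n$ labels by $g_1$. For each $t\le n$, independently with probability $1/2$, it replaces $y_t$ by a fresh sign whose mean is $\beta\sum_{s\ge2}g_s(v_s^{\otimes k})_{u_t}$, clipped to $[-1,1]$. It runs the estimator on these $n$ pairs, sets $\bm\Theta=\hT/\|\hT\|_\F$ (or $0$ if $\hT=0$), and computes
\[
\Xi=(d^k/n)^{1/2}\sum_{n<t\le2n}y_t\,\bm\Theta_{u_t}.
\]
Given $\bm\Theta$, $g_1$ and the hidden vector, $\Xi$ has variance at most $1$ under either hypothesis. Under the null its mean is zero.

Under the alternative, let $v_1$ be the hidden vector and put
\[
\bV_s=g_sd^{-k/2}v_s^{\otimes k},\qquad\lambda=\beta d^{k/2}/2,\qquad\bT=\lambda\sum_{s\le R}\bV_s .
\]
Let $\Gamma$ be the Gram matrix of the unit tensors $\bV_s$. Let $\mathcal E$ be the event that $\|\bT\|_\infty\le1/4$ and $\|\Gamma-I\|_\F\le d^{-1/4}$. We have $R\beta^2\le d^{-\varepsilon}$ and $\E\|\Gamma-I\|_\F^2\le CR^2/d^k\le C/d$. So $\P(\mathcal E)=1-o(1)$, by the inequalities of Hoeffding and Markov.

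On $\mathcal E$ no clipping occurs for large $d$, and the first $n$ pairs are sign-valued observations of $\bT$. Their law depends only on $\bT$. Hence, conditionally on $\mathcal E$, the numbers $\<\hT,\bV_s\>$ are exchangeable in $s$. By assumption, with probability $1-o(1)$,
\[
\|\hT-\bT\|_\F^2\le4d^{-\varepsilon}\lambda^2R .
\]
Since $\|\Gamma-I\|_\op=o(1)$, this gives $\|\hT\|_\F\le2\lambda\sqrt R$ and $\sum_s(\<\hT,\bV_s\>-\lambda)^2=o(\lambda^2R)$. So $\<\hT,\bV_s\>\ge\lambda/2$ for all but an $o(1)$ fraction of the indices $s$. By exchangeability, $s=1$ is such an index with probability $1-o(1)$. In that case the conditional mean of $\Xi$ is
\[
\sqrt n\,\beta\,\<\bm\Theta,\bV_1\>\ge\frac14\Big(\frac{d^{k/2-\varepsilon}}R\Big)^{1/2}\ge\frac14\,d^{1/4-\varepsilon/2},
\]
where we used $R\le d^{(k-1)/2}$. The right side tends to infinity. By Chebyshev's inequality, rejecting the null when $\Xi\ge\frac18d^{1/4-\varepsilon/2}$ gives error $o(1)$.
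\end{proof}

\end{document}
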